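\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\spt}{spt}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\y}{\mathbf y}
\newcommand{\vmax}{v_{\textup{max}}}
\newcommand{\Dftl}{\mathcal D^{FtL}_p}
\newcommand{\Dlwr}{\mathcal D^{LWR}_p}
\renewcommand{\abstractname}{Summary}

\title{Comparing microscopic and macroscopic distances\\ between traffic states by counting vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a theorem of Cristiani and Saladino on first-order traffic models on a single road. It states that the vehicle-by-vehicle distance between two microscopic states is a Wasserstein distance, and that it converges to the Wasserstein distance between the corresponding macroscopic states. We give a short proof which works only with the number of vehicles behind a given point. The many-particle limit, which the original proof quotes, is proved here too, by direct comparison with the Hopf--Lax formula. The argument allows initial data with vacuum and unbounded variation, and it bounds the difference between the $p$-th powers of the two distances by $O(n^{-1}\log n)$, where $n$ is the number of vehicles.
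\end{abstract}

{\renewcommand{\thefootnote}{}\footnotetext{\textbf{Abbreviations:} FtL, Follow-the-Leader; LWR, Lighthill--Whitham--Richards.}}

\section{Introduction}\label{sec:intro}
This paper concerns the distance between two traffic states on a single road, measured at two scales. In the microscopic FtL model one compares the two positions of each vehicle. In the macroscopic LWR model one takes the Wasserstein distance between two densities. Cristiani and Saladino \cite[Sect.~4.1]{CS} proved that the two measurements agree in the many-particle limit. Our aim is a short and self-contained proof of their theorem.

The limit from the FtL model to the LWR model was established by Di Francesco and Rosini \cite{DR}, who also obtained the $W_1$ convergence of the empirical measures. Shorter proofs are due to Di Francesco et al.\ \cite{DFR} and Holden and Risebro \cite{HR}. They bound a total variation, extract a subsequence and verify the entropy inequalities in the limit. Di Francesco and Stivaletta \cite{DS} identified the limit through a one-sided Lipschitz condition instead. Among later works, \O rke \cite{O} found a rate of order $1/2$ for the densities, while Di Francesco \cite{D} and Colombo et al.\ \cite{CGM} weakened the assumptions on the velocity law.

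Turning to distances, the proof in \cite{CS} starts from the theorem of \cite{DR}. It builds the optimal maps between the discrete densities, shows that the entropy solutions stay positive inside their supports, and deduces that the maps form a Cauchy sequence. It then identifies their limit and passes to the limit in an auxiliary integral. One could shorten this by quoting general theorems of optimal transport, but the result would still rest on one of the convergence proofs above.

\medskip

Here both layers of the argument are replaced by statements on distribution functions.
\begin{itemize}
\item The $p$-th powers of the two distances are values of one explicit functional of the distribution functions, and this functional is Lipschitz for the sup norm. This replaces the whole proof in \cite{CS}.
\item The distribution function of the vehicles is within $O(n^{-1}\log n)$ of the Hopf--Lax formula. Each of the two inequalities is obtained by completing a square. This replaces the appeal to \cite{DR}, with no variation estimate, compactness argument or entropy inequality.
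\end{itemize}
Beyond basic real analysis, the only result we quote is the classical Hopf--Lax formula, which involves neither vehicles nor distances.

Several of our tools come from earlier work. The functional goes back to Dall'Aglio \cite{DA}; see also Bobkov and Ledoux \cite{BL}. Inequality \eqref{oleinik} is a case of \cite[Theorem~2.3]{DS}, which sharpens an estimate in \cite{DR}. We prove both in a few lines. Hamilton--Jacobi equations were used for traffic limits by Forcadel and Salazar \cite{FS}, among others, and testing a monotone scheme at a maximum point is the method of Crandall and Lions \cite{CL}. Chaintron and Daudin \cite{CD} obtained an analogous logarithmic rate for vanishing viscosity, using sup-convolutions and semiconcavity. We have not found the direct comparison of Section~\ref{sec:limit}, or the resulting bound \eqref{count}, in the FtL literature.

\medskip

Section~\ref{sec:ingredients} collects the models, the statement of the many-particle limit and the formula for the Wasserstein distance. Section~\ref{sec:distances} recalls the two distances, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:limit} proves the many-particle limit, and Section~\ref{sec:conclusions} closes with some comments.

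\section{Ingredients}\label{sec:ingredients}

\subsection{The two models on a single road}
We keep the setting and notation of \cite[Sect.~4]{CS}. In particular the velocity law is $v(\rho)=\vmax(1-\rho)$, with $\vmax>0$. The total mass is $\M>0$, and there are $n\ge2$ vehicles of length $\ell_n=\M/(n-1)$. The macroscopic and microscopic state spaces are
\begin{align*}
R&:=\Big\{r\in L^1(\R;[0,1]) : \int_\R r\,dx=\M,\ \spt(r)\text{ compact}\Big\},\\
Y_n&:=\{\y\in\R^n : y_{i+1}-y_i\ge\ell_n\text{ for all }i<n\}.
\end{align*}

\subsubsection{FtL model}
The positions of the vehicles solve
\begin{equation}\label{ftl}
\dot y_i=v\Big(\frac{\ell_n}{y_{i+1}-y_i}\Big)\quad(i<n),\qquad \dot y_n=\vmax,\qquad \y(0)=\bar\y\in Y_n.
\end{equation}

\subsubsection{LWR model}
The density is the entropy solution $\rho\in C([0,+\infty);L^1_{\rm loc}(\R))$ of
\begin{equation}\label{lwr}
\partial_t\rho+\partial_x(\rho v(\rho))=0,\qquad \rho(0,\cdot)=\bar\rho\in R.
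\end{equation}
The function $-2\rho(t/\vmax,x+t)$ is the entropy solution of Burgers' equation with datum $-2\bar\rho$. The Hopf--Lax formula \cite{H,L} (see also \cite[Sect.~3.4]{E}) therefore takes the following form. Set
\begin{equation}\label{hopf}
\Phi(0,x):=\int_{-\infty}^x\bar\rho\,dz,\qquad
\Phi(t,x):=\max_{z\in\R}\Big\{\Phi(0,z)-\frac{(x-z)^2}{4t}\Big\}\quad(t>0).
\end{equation}
Then, for every $t\ge0$,
\begin{equation}\label{lax}
\rho(t,x)=\partial_x\Phi(\vmax t,\,x-\vmax t)\qquad\text{for a.e.\ }x.
\end{equation}
Substituting $z=x+h$ in \eqref{hopf} shows that $\Phi(t,\cdot)$ is nonnegative, nondecreasing and $1$-Lipschitz, like $\Phi(0,\cdot)$.

\subsubsection{Passing between the scales}
For $r\in R$, the vector $\y=E_n[r]\in Y_n$ is defined by
\[
y_n=\max\spt(r),\qquad y_i=\max\Big\{z:\int_z^{y_{i+1}}r\,dx=\ell_n\Big\},\quad i=n-1,\dots,1.
\]
Thus $r$ has mass $(i-1)\ell_n$ to the left of $y_i$, and $y_1=\min\spt(r)$. Conversely, a vector $\y\in Y_n$ defines a density and a measure,
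\[
C_n[\y]:=\sum_{i=1}^{n-1}\frac{\ell_n}{y_{i+1}-y_i}\,\chi_{[y_i,y_{i+1})},\qquad
\pi[\y]:=\ell_n\sum_{i=1}^n\delta_{y_i}.
\]
We write $\nu[r]:=r\,dx$, and $F_\mu(x):=\mu((-\infty,x])$ for the distribution function of a measure $\mu$. Errors will be measured by
\[
\varepsilon_n(t):=\ell_n+\int_0^t\min\Big\{1,\frac{\ell_n}{s}\Big\}\,ds\ \le\ \ell_n\Big(2+\log^+\frac{t}{\ell_n}\Big).
\]
The following form of the many-particle limit is proved in Section~\ref{sec:limit}.

\begin{theorem}\label{thm:limit}
Let $\bar\rho\in R$ be supported in $[\alpha,\beta]$, and let $\bar\y=E_n[\bar\rho]$. Then \eqref{ftl} has a unique global solution. For every $t\ge0$ we have $\y(t)\in Y_n$ and $\rho(t,\cdot)\in R$, the measures $\pi[\y(t)]$ and $\nu[\rho(t,\cdot)]$ are supported in $[\alpha,\beta+\vmax t]$, and
\begin{equation}\label{count}
\big\|F_{\pi[\y(t)]}-F_{\nu[\rho(t,\cdot)]}\big\|_\infty\le\varepsilon_n(\vmax t).
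\end{equation}
Moreover, for every $t\ge0$, $C_n[\y(t)]\to\rho(t,\cdot)$ a.e.\ in $\R$ as $n\to+\infty$.
\end{theorem}

\subsection{Wasserstein distance}
Fix $p\in[1,+\infty)$. Let $\mu^\flat,\mu^\sharp$ be nonnegative measures of the same finite mass $m>0$, supported in a compact interval $I$. Their Wasserstein distance is given by
\[
W_p(\mu^\flat,\mu^\sharp)^p:=\inf_\gamma\int_{I\times I}|x-y|^p\,d\gamma(x,y),
\]
where $\gamma$ runs over the transport plans, i.e.\ the nonnegative measures with marginals $\mu^\flat$ and $\mu^\sharp$.

Define a measure $\lambda$ on the triangle $\{(a,b)\in I^2:a\le b\}$ as follows. If $p>1$, let $d\lambda=p(p-1)(b-a)^{p-2}\,da\,db$. If $p=1$, let $\lambda$ be the measure $da$ on the diagonal $b=a$. In both cases
\begin{equation}\label{layer}
\lambda\{(a,b):x\le a\le b<y\}=(y-x)^p\qquad\text{for }x\le y\text{ in }I,
\end{equation}
and $\lambda$ has total mass $|I|^p$. For bounded Borel functions $F,G$ set
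\[
J(F,G):=\int\Big[\big(F(a)-G(b)\big)_++\big(G(a)-F(b)\big)_+\Big]\,d\lambda(a,b).
\]
Since the positive part is $1$-Lipschitz,
\begin{equation}\label{lip}
|J(F,G)-J(\tilde F,\tilde G)|\le2|I|^p\big(\|F-\tilde F\|_\infty+\|G-\tilde G\|_\infty\big).
\end{equation}

\begin{lemma}[Dall'Aglio]\label{lem:W}
Let $F^\flat,F^\sharp$ be the distribution functions of $\mu^\flat,\mu^\sharp$. For $z\in(0,m]$ let $X^\flat(z):=\min\{x:F^\flat(x)\ge z\}$, and define $X^\sharp$ likewise. Then
\[
W_p(\mu^\flat,\mu^\sharp)^p=J(F^\flat,F^\sharp)=\int_0^m|X^\flat-X^\sharp|^p\,dz.
\]
\end{lemma}

\begin{proof}
By \eqref{layer} and Fubini's theorem, every plan satisfies
\[
\int|x-y|^p\,d\gamma=\int\Big[\gamma\{x\le a,\ y>b\}+\gamma\{y\le a,\ x>b\}\Big]\,d\lambda(a,b).
\]
The first term in brackets is at least $(\gamma\{x\le a\}-\gamma\{y\le b\})_+=(F^\flat(a)-F^\sharp(b))_+$, and symmetrically for the second. So every plan costs at least $J(F^\flat,F^\sharp)$.

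Now $X^\flat(z)\le a$ if and only if $z\le F^\flat(a)$, and likewise for $\sharp$. Hence the image of $dz$ under $(X^\flat,X^\sharp)$ is a plan, and $\{X^\flat\le a,\ X^\sharp>b\}=(F^\sharp(b),F^\flat(a)]$. For this plan the first bound is an equality, and by symmetry so is the second.
\end{proof}

\section{Distances between traffic states at the two scales}\label{sec:distances}
The distances introduced in \cite{CS} are
\[
\Dftl(\y^\flat,\y^\sharp):=\Big(\ell_n\sum_{i=1}^n|y_i^\flat-y_i^\sharp|^p\Big)^{1/p},\qquad
\Dlwr(\rho^\flat,\rho^\sharp):=W_p(\nu[\rho^\flat],\nu[\rho^\sharp]),
\]
for $\y^\flat,\y^\sharp\in Y_n$ and $\rho^\flat,\rho^\sharp\in R$. The first one keeps track of the identity of each vehicle. Forgetting the identities leads to a third quantity, $W_p(\pi[\y^\flat],\pi[\y^\sharp])$. The measures $\pi[\y]$ have mass $\M+\ell_n$ rather than $\M$. No correction will be needed for this, because $J$ does not depend on the mass.

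\section{Comparing the distances on a single road}\label{sec:main}
Consider two scenarios, $\flat$ and $\sharp$, with maximal velocities $\vmax^\flat,\vmax^\sharp>0$ and initial densities $\bar\rho^\flat,\bar\rho^\sharp\in R$. Let $\rho^\flat,\rho^\sharp$ be the corresponding entropy solutions of \eqref{lwr}. Let $\y^\flat,\y^\sharp$ be the solutions of \eqref{ftl} starting from $E_n[\bar\rho^\flat]$ and $E_n[\bar\rho^\sharp]$.

The next statement is the main theorem of \cite{CS}. There the initial densities are also assumed to have bounded variation and to be bounded away from zero between the ends of their supports. We need neither assumption.

\begin{theorem}\label{thm:main}
For every $p\in[1,+\infty)$ and every $t\ge0$,
\begin{itemize}
\item[(i)] $\Dftl(\y^\flat(t),\y^\sharp(t))=W_p(\pi[\y^\flat(t)],\pi[\y^\sharp(t)])$;
\item[(ii)] as $n\to+\infty$, $C_n[\y^\flat(t)]\to\rho^\flat(t,\cdot)$ and $C_n[\y^\sharp(t)]\to\rho^\sharp(t,\cdot)$ a.e.\ in $\R$, and
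\[
\Dftl(\y^\flat(t),\y^\sharp(t))\longrightarrow\Dlwr(\rho^\flat(t,\cdot),\rho^\sharp(t,\cdot)).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $V:=\max\{\vmax^\flat,\vmax^\sharp\}$, and let $[\alpha,\beta]$ contain both initial supports. By Theorem~\ref{thm:limit}, all the measures involved are supported in $I:=[\alpha,\beta+Vt]$. We drop $t$ from the notation for the states.

(i) The vehicles are ordered, so the function $X$ that Lemma~\ref{lem:W} associates with $\pi[\y]$ equals $y_i$ on $((i-1)\ell_n,i\ell_n]$. The lemma then reads
\[
W_p(\pi[\y^\flat],\pi[\y^\sharp])^p=J\big(F_{\pi[\y^\flat]},F_{\pi[\y^\sharp]}\big)=\Dftl(\y^\flat,\y^\sharp)^p.
\]

(ii) The densities converge by Theorem~\ref{thm:limit}. The lemma also gives $\Dlwr(\rho^\flat,\rho^\sharp)^p=J(F_{\nu[\rho^\flat]},F_{\nu[\rho^\sharp]})$. Hence, by \eqref{lip} and \eqref{count},
\begin{equation}\label{rate}
\big|\Dftl(\y^\flat,\y^\sharp)^p-\Dlwr(\rho^\flat,\rho^\sharp)^p\big|\le4|I|^p\,\varepsilon_n(Vt),
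\end{equation}
which is $O(n^{-1}\log n)$ uniformly on bounded time intervals.
\end{proof}

\begin{remark}\label{rem:skip}
If the a.e.\ convergence $C_n[\y]\to\rho$ and the non-overlapping of the vehicles are taken as known, as they are in \cite{CS}, then the proof is already complete without Section~\ref{sec:limit}. Indeed \eqref{count} can be replaced by
\[
\|F_{\pi[\y]}-F_{\nu[\rho]}\|_\infty\le\ell_n+\|C_n[\y]-\rho\|_{L^1},
\]
whose right-hand side tends to $0$ by dominated convergence.
\end{remark}

\section{Comparing the vehicles with the Hopf--Lax formula}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Rescale time so that $\vmax=1$. Write $\ell=\ell_n$ and
\[
\kappa(s):=\min\{1,\ell/s\},\qquad \omega(t):=\int_0^t\kappa(s)\,ds=\varepsilon_n(t)-\ell.
\]
We work in the frame of the leader. Set $x_i:=y_i-t$ and $m_i:=(i-1)\ell$. For $i<n$ set $\Delta_i:=x_{i+1}-x_i$ and $r_i:=\ell/\Delta_i$, and let $r_n:=0$. As long as the gaps $\Delta_i$ are positive, \eqref{ftl} has a unique solution, and
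\begin{equation}\label{ode}
\dot x_i=-r_i\quad(i\le n),\qquad \dot r_i=\frac{r_i}{\Delta_i}(r_{i+1}-r_i)\quad(i<n).
\end{equation}
In this frame, with $\mathbf x=(x_1,\dots,x_n)$, define
\[
\rho_n(t,\cdot):=C_n[\mathbf x(t)],\qquad \Phi_n(t,x):=\int_{-\infty}^x\rho_n(t,z)\,dz,\qquad G_n(t,x):=\ell\,\#\{i:x_i(t)\le x\}.
\]
Our main claim is that
\begin{equation}\label{chain}
\Phi-\varepsilon_n(t)\ \le\ \Phi_n\ \le\ G_n\ \le\ \Phi+\varepsilon_n(t).
\end{equation}
The middle inequality holds because $\Phi_n(t,\cdot)$ is nondecreasing and $\Phi_n(t,x_i(t))=m_i$. At $t=0$ the outer ones hold as well, by monotonicity and $\Phi(0,x_i(0))=m_i$. There are four steps.

\medskip
(A) \emph{Two orderings are preserved.}
Suppose that $q_1(0)\le\dots\le q_n(0)$, that $\dot q_n\ge0$, and that
\[
\dot q_i=c_i(t)(q_{i+1}-q_i)\qquad(i<n)
\]
with continuous $c_i\ge0$. Then the $q_i$ stay ordered. Indeed, if $\dot q_{i+1}\ge0$, then $d:=q_{i+1}-q_i$ satisfies $\dot d\ge-c_id$. So $d\ge0$ and $\dot q_i\ge0$, and we conclude by downward induction on $i$.

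Take first $q_i=y_i-m_i$, for which $c_i=1/\Delta_i$. We get $\Delta_i\ge\ell$, so $0\le r_i\le1$. Therefore the solution is global, $\y(t)\in Y_n$, and $\alpha-t\le x_i(t)\le\beta$.

Take next $q_i=x_i+2tr_i$. Here $q_n$ is constant, and \eqref{ode} gives $\dot q_i=r_i+2t\dot r_i=\frac{r_i}{\Delta_i}(q_{i+1}-q_i)$. We get $2t(r_i-r_{i+1})\le\Delta_i$, that is,
\begin{equation}\label{oleinik}
r_i(r_i-r_{i+1})\le\frac{\ell}{2t}\qquad(i<n,\ t>0).
\end{equation}

\medskip
(B) \emph{The lower bound in \eqref{chain}.}
For $x_i<x<x_{i+1}$ we have $\Phi_n=m_i+r_i(x-x_i)$. By \eqref{ode}, \eqref{oleinik} and $0\le r_i,r_{i+1}\le1$,
\[
\partial_t\Phi_n=r_i^2-\frac{x-x_i}{\Delta_i}\,r_i(r_i-r_{i+1})\ \ge\ \rho_n^2-\kappa(t).
\]
The inequality also holds outside $[x_1,x_n]$, where $\Phi_n$ is locally constant. The function $\Phi_n$ is continuous and piecewise $C^1$ with bounded derivatives, hence Lipschitz. For every $k\in\R$,
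\[
\partial_t\Phi_n+k\,\partial_x\Phi_n\ \ge\ \rho_n^2+k\rho_n-\kappa(t)\ \ge\ -\frac{k^2}{4}-\kappa(t)\qquad\text{a.e.}
\]
Integrating along the line $s\mapsto(s,z+ks)$ gives
\[
\Phi_n(t,z+kt)\ \ge\ \Phi_n(0,z)-\frac{k^2t}{4}-\omega(t)\ \ge\ \Phi(0,z)-\frac{k^2t}{4}-\varepsilon_n(t),
\]
for a.e.\ $z$ by Fubini's theorem, and then for all $z$ by continuity. Choosing $k=(x-z)/t$ and maximizing over $z$, we obtain $\Phi_n(t,x)\ge\Phi(t,x)-\varepsilon_n(t)$.

\medskip
(C) \emph{The upper bound in \eqref{chain}.}
Fix $t>0$ and a vehicle $j$, and let $\xi:=x_j(t)$. We follow in time the discrete analogue of the maximum in \eqref{hopf}. For $0\le s<t$ put
\[
g_i(s):=m_i-\frac{(x_i(s)-\xi)^2}{4(t-s)},\qquad H(s):=\max_i g_i(s),\qquad \sigma_i(s):=\frac{x_i(s)-\xi}{2(t-s)}.
\]
By \eqref{ode}, $\dot g_i=\sigma_i(r_i-\sigma_i)$. Completing the square in two ways gives
\[
\dot g_i\le r_i^2/4\le1\qquad\text{and}\qquad\dot g_i\le r_i(r_i-\sigma_i).
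\]
Suppose that $i$ attains the maximum at time $s$. If $i<n$, the inequality $g_{i+1}\le g_i$ reads $\ell\le\sigma_i\Delta_i+\Delta_i^2/(4(t-s))$. Multiplying it by $r_i/\Delta_i$, we find
\[
r_i(r_i-\sigma_i)\le\frac{\ell}{4(t-s)}.
\]
This is also true if $i=n$, since $r_n=0$. Thus $\dot g_i(s)\le\kappa(t-s)$ for every maximizing index.

The function $H$ is locally Lipschitz on $[0,t)$, and wherever it is differentiable its derivative equals that of any maximizing $g_i$. Hence $H(s)\le H(0)+\omega(t)$. Now $H(0)\le\Phi(t,\xi)$ by \eqref{hopf}, because $m_i=\Phi(0,x_i(0))$. Also $H(s)\ge g_j(s)\ge m_j-(t-s)/4$, because $|\dot x_j|\le1$. Letting $s\to t$ yields
\[
m_j\le\Phi(t,x_j(t))+\omega(t).
\]
Given $x\ge x_1(t)$, let $j$ be the largest index with $x_j(t)\le x$. Since $\Phi(t,\cdot)$ is nondecreasing, $G_n(t,x)=m_j+\ell\le\Phi(t,x)+\varepsilon_n(t)$. For $x<x_1(t)$ we have $G_n(t,x)=0\le\Phi(t,x)$. This completes the proof of \eqref{chain}.

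Letting $n\to+\infty$ in \eqref{chain} shows that $\Phi(t,\cdot)$ equals $0$ to the left of $\alpha-t$ and $\M$ to the right of $\beta$. By \eqref{lax}, $\rho(t,\cdot)$ therefore belongs to $R$, is supported in $[\alpha,\beta+t]$, and has distribution function $\Phi(t,\cdot-t)$. Since $F_{\pi[\y(t)]}=G_n(t,\cdot-t)$, the bound \eqref{count} follows from \eqref{chain}.

\medskip
(D) \emph{Convergence of the densities.}
By \eqref{lax}, it remains to show that $\rho_n(t,x)\to\partial_x\Phi(t,x)$ for a.e.\ $x$.

Let $t>0$. By \eqref{oleinik}, $r_i^2-r_{i+1}^2\le2r_i(r_i-r_{i+1})\le\ell/t$, so $\rho_n(t,\cdot)^2$ drops by at most $\ell/t$ at each vehicle. An interval of length $h>0$ contains at most $1+h/\ell$ vehicles. Hence
\[
\rho_n(t,x)\le\rho_n(t,x')+\sqrt{(h+\ell)/t}\qquad\text{whenever }x\le x'\le x+h.
\]
Averaging on each side of $x$, we get
\[
\frac{\Phi_n(t,x)-\Phi_n(t,x-h)}{h}-\sqrt{\frac{h+\ell}{t}}\ \le\ \rho_n(t,x)\ \le\ \frac{\Phi_n(t,x+h)-\Phi_n(t,x)}{h}+\sqrt{\frac{h+\ell}{t}}.
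\]
Let $n\to+\infty$, using \eqref{chain}, and then let $h\to0$. This proves convergence at every point where $\Phi(t,\cdot)$ is differentiable.

Finally let $t=0$. Outside the convex hull of $\spt(\bar\rho)$ all the densities vanish. Let $x$ be an interior point of the hull at which $\Phi(0,\cdot)$ is differentiable, and let $K_n=[x_i(0),x_{i+1}(0))$ be the cell containing it. Then $\rho_n(0,x)=\ell_n/|K_n|$ is the difference quotient of $\Phi(0,\cdot)$ across $K_n$. Along indices with $|K_n|\to0$ it tends to $\partial_x\Phi(0,x)$. Along infinitely many indices with $|K_n|\ge\delta>0$ it tends to $0$. In that case a fixed one-sided neighbourhood of $x$ lies in infinitely many $K_n$ and so carries no mass, whence $\partial_x\Phi(0,x)=0$ too. Thus $\partial_x\Phi(0,x)$ is the only limit point of the bounded sequence $\rho_n(0,x)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
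On a single road, the microscopic and the macroscopic distance are the same functional of the vehicle count, and the vehicle count follows the Hopf--Lax formula up to an explicit error. These two facts give the theorem of Cristiani and Saladino for all data in $R$ and at every time, together with the estimate \eqref{rate}. Our proof of the many-particle limit uses the linear velocity law, which is the one assumed in their theorem, whereas \cite{DR,DFR,HR} cover more general laws. The passage from densities to distances does not use it, and by Remark~\ref{rem:skip} it applies to any velocity law for which the limit is known.

\end{document}
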